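# Optimal Self-Balancing Sampling: The Balance–Predictability Frontier in Every Dimension and Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential sampler can keep the covariates of its sample near their target only by becoming predictable. We determine the best possible trade-off over all sampling rules, for an arbitrary target law, arbitrary bounded covariates and an arbitrary norm. Predictability is measured by the entropy lost per draw. We prove that (i) holding the imbalance in a prescribed distribution costs one eighth of that distribution's Fisher information, up to a Gaussian smoothing and an exponentially small error that depend on neither the dimension nor the population; (ii) the least imbalance compatible with entropy loss $\kappa$ is $\Lambda/\sqrt\kappa$, for an explicit variational constant $\Lambda$, up to an additive error that is optimal within a factor of order $\sqrt{\log(2+1/\kappa)}$; and (iii) this is achieved by a rule in which every draw has exactly the target law. In particular, the subgaussian balance of the Gram–Schmidt walk can be maintained at all times by an almost unpredictable sampler. The self-balancing sampler of McNulty and Raban turns out to be asymptotically optimal for Pearson's statistic, while its proposed extension to covariates can have arbitrarily large imbalance in two dimensions.

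## 1. Introduction

Suppose that units $X_1,X_2,\dots$ are drawn one at a time from a population $[d]$. Unit $i$ should be drawn with frequency $p_i$, and it carries a covariate vector $v_i\in\mathbb R^m$, centered so that $\sum_ip_iv_i=0$. The sample is balanced when
$$S(n):=v_{X_1}+\dots+v_{X_n}$$
is small. IID sampling is as hard to predict as possible, but lets $S(n)$ grow like $\sqrt n$. A fixed schedule can keep $S(n)$ bounded, but gives away every draw. An inspection agency, or the organizer of a panel that must represent overlapping strata, needs something in between.

McNulty and Raban (2026) study this problem for the counts, where $v_i=e_i-p$. Their *self-balancing sampler* shrinks the probability of the unit just drawn by a fixed factor. They show that it keeps $\mathbb E|S(n)|$ bounded and solves a one-step entropy-regularized optimization problem. They close by proposing a version for general covariates as a sequential counterpart of the Gram–Schmidt walk. This leaves two questions. How much balance can *any* rule buy with a given loss of entropy? Can that balance be delivered for arbitrary covariates, with guarantees that do not deteriorate with their number?

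We answer both. Suppose that $|v_i|\le1$, fix any norm $\|\cdot\|$, and let $G$ be a standard Gaussian vector. The least long-run value of $\mathbb E\|S(n)\|$ among rules that lose at most $\kappa$ nats per draw is
$$\frac{\Lambda}{\sqrt\kappa}+O\Big(\mathbb E\|G\|\sqrt{\log(2+1/\kappa)}\Big),\qquad \Lambda=\inf_\rho\sqrt{\frac{I(\rho)}8}\int\|x\|\rho(x)\,dx. \tag{1.1}$$
Here $I(\rho)$ is the Fisher information of the density $\rho$ along the covariates, and the implied constant is absolute. The leading term depends on the population only through its covariance matrix. Skewness, sparsity, rare classes and dependence between covariates all fit into the error term.

The main obstacle is the lack of symmetry. If the steps $v$ and $-v$ are equally likely, they can be paired, and a reversible chain holds the imbalance in a prescribed law. Without this pairing, exponential reweighting makes a small systematic error that accumulates in directions of low variance (Proposition 3.2). Our sampler removes the error exactly. It maintains a hidden state $Y$ whose density is close to a chosen smooth $\rho$, and repeats three steps.

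**Step 1:** Propose unit $i$ with probability close to $p_i\big(1+\frac12\partial_{v_i}\log\rho(Y)\big)$.

**Step 2:** Move $Y$ by $tv_i$, with $t\in[0,1]$ chosen so that the flow of probability along $v_i$ is exactly proportional to $p_i\rho$. These flows cancel because $\sum_ip_iv_i=0$.

**Step 3:** Keep the proposal with probability $t$, correlating these decisions so that their errors stay balanced.

For Gaussian $\rho$, Step 1 agrees to first order with an exponential self-balancing rule. Its higher-order terms come from the Euler–Maclaurin formula and make discarded proposals exponentially rare.

**Related Work.** The conflict between balance and predictability goes back to Blackwell and Hodges (1957) and Efron (1971). Klotz (1978) maximized one-step entropy under a balance constraint, and Atkinson (2002) compared particular designs. The long-run entropy problem is a linearly solvable control problem in the sense of Todorov (2006). This reduces it to an eigenvalue problem, which is generally neither self-adjoint nor explicit.

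The functional $I/8$ is the rate function of Donsker and Varadhan (1975) for Brownian motion. For a fixed population and $\kappa\to0$, the leading term of (1.1) is therefore what the classical theory of small deviations predicts (Mogul'skii, 1974). Our contribution is a non-asymptotic comparison that is uniform in the population, the dimension and the norm, together with exact marginals. Jo and Lee (2026) prove a different universality theorem, for online signing of vectors with independent entries.

The Gram–Schmidt walk (Bansal et al., 2019; Harshaw et al., 2024) signs a fixed list of vectors so that their sum is subgaussian. Alweiss, Liu and Sawhney (2021), Kulkarni, Reis and Rothvoss (2024) and Aden-Ali (2026) give online versions, and Step 3 uses the second of these. Ercan (2026) constructs balanced samples of a fixed size with exact marginals, as well as balanced signings of high entropy. For uniform points in a cube, Dwivedi et al. (2019) and Ezeunala, Jha and Jiang (2026) obtain low discrepancy by slightly biasing each draw.

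A hidden stationary state appears in Liu, Sah and Sawhney (2022). Closest to our construction is that of Smirnov and Vershynin (2026), who confine a *symmetric* random walk by a Metropolis rule and bound the number of discarded steps by Fisher information. We drop symmetry, measure entropy, and obtain the sharp constant with a converse. Cancelling flows instead of imposing reversibility is an idea familiar from piecewise deterministic Monte Carlo (Bouchard-Côté, Vollmer and Doucet, 2018).

**Outline.** Section 2 states the lower bound, the matching construction and the resulting frontier. Section 3 treats overlapping strata, quadratic imbalance and total variation, and compares the answers with the self-balancing sampler. All proofs are in Appendix A.

## 2. Main Results

### 2.1 Definitions

Fix a target law $p$ on $[d]$ with full support, and vectors $v_1,\dots,v_d\in\mathbb R^m$ with
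$$\sum_ip_iv_i=0,\qquad |v_i|\le1.$$
Put $\Sigma:=\sum_ip_iv_iv_i^T$. The letters $c,C$ denote positive absolute constants unless we say otherwise. We write $\gamma_s$ for the law $N(0,s\,\mathrm{Id})$ and for its density.

A *sampling rule* is any random sequence $(X_n)_{n\ge1}$ in $[d]$. It is *fair* if $X_n\sim p$ for every $n$. Its *predictability* is
$$\mathcal K:=\limsup_{n\to\infty}\frac1n\operatorname{KL}\big(\operatorname{Law}(X_1,\dots,X_n)\,\big\|\,p^{\otimes n}\big).$$
For a fair rule, this is the entropy lost per draw relative to IID sampling. By Pinsker's inequality, an observer who knows the rule and the past guesses the next draw with long-run accuracy at most $\max_ip_i+\sqrt{\mathcal K/2}$.

A *profile* of a rule is a probability law that is a subsequential weak limit of $\frac1n\sum_{j<n}\operatorname{Law}(S(j))$. The *Fisher information* of a density $\rho$ is
$$I(\rho):=\sum_ip_i\int\frac{(\partial_{v_i}\rho)^2}{\rho}=4\int\big\langle\nabla\sqrt\rho,\Sigma\nabla\sqrt\rho\big\rangle\in[0,\infty].$$
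It is convex in $\rho$, so it does not increase under convolution.

A random vector $W$ is *$\sigma$-subgaussian* if $\mathbb E\exp(\langle W,\theta\rangle^2/\sigma^2)\le2$ for all unit vectors $\theta$. It need not be centered. The least such $\sigma$ is a norm.

### 2.2 Fisher information is the cost of balance

We begin with a bound for every rule, fair or not. The proofs for this subsection are in Appendix A.1.

**Theorem 2.1 (Lower bound).** *If $\nu$ is a profile of a sampling rule, then for every $s\ge1$,*
$$\mathcal K\ \ge\ \tfrac18I(\nu*\gamma_s)-\tfrac18e^{-12(s-1)}.$$

Some smoothing is necessary, since a profile may be supported on a lattice. The next theorem shows that the same quantity is also sufficient, for every law $\nu$.

**Theorem 2.2 (Optimal sampler).** *For every probability law $\nu$ on $\mathbb R^m$ and every $s\ge1$, there is a stationary sequence $(X_n,H_n)_{n\in\mathbb Z}$ in $[d]\times\mathbb R^m$ such that*

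1. *$X_n\sim p$ and $H_n-H_{n-1}=v_{X_n}$, so that $S(n)=H_n-H_0$;*
2. *$H_0=Z+W$, where $Z\sim\nu$ and $W$ is $C\sqrt s$-subgaussian;*
3. *$\mathcal K\le\frac18I(\nu*\gamma_s)+Ce^{-cs}$.*

Neither theorem involves $d$, $m$, the smallest $p_i$ or the conditioning of $\Sigma$.

### 2.3 The optimal frontier

Fix a norm $\|\cdot\|$ on $\mathbb R^m$ and an exponent $r\in\{1,2\}$. The *imbalance* of a rule and the *frontier* are
$$\mathcal L:=\limsup_{n\to\infty}\Big(\frac1n\sum_{j<n}\mathbb E\|S(j)\|^r\Big)^{1/r},\qquad L(\kappa):=\inf\{\mathcal L:\mathcal K\le\kappa\},$$
where the infimum is over all rules. Define
$$\Lambda:=\inf_\rho\sqrt{\frac{I(\rho)}8}\Big(\int\|x\|^r\rho(x)\,dx\Big)^{1/r},\qquad w:=\int\|x\|\,\gamma_1(dx).$$
The expression defining $\Lambda$ is unchanged when $\rho$ is dilated.

**Theorem 2.3 (Frontier).** *Suppose that the $v_i$ span $\mathbb R^m$. For every $\kappa>0$,*
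$$\Big|L(\kappa)-\frac{\Lambda}{\sqrt\kappa}\Big|\le Cw\sqrt{\log(2+1/\kappa)}.$$
*The upper bound is achieved by a fair rule, for which it holds at every sufficiently large time and not only on average.*

Exact fairness is therefore free, up to the error term. Neither $L$ nor $\Lambda$ depends on the Euclidean structure, so $w$ may be computed in any inner product for which $|v_i|\le1$. The proof is in Appendix A.2.

An error of order $w$ is unavoidable for every $\kappa$. Take $d=m+1$ and a small irrational $\delta>0$. Let $p_i=\delta$ and $v_i=e_i-\delta\mathbf 1$ for $i\le m$, and let $v_d=-\delta\mathbf 1$. Each coordinate of $S(n)$ has size at least $\operatorname{dist}(n\delta,\mathbb Z)$. In the $\ell_1$ norm this gives $L(\kappa)\ge m/4\ge w/4$, while $\Lambda\to0$ as $\delta\to0$.

## 3. Consequences

The proofs for this section are in Appendix A.3.

### 3.1 Covariate balance at all times

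Taking $\nu=\delta_0$ in Theorem 2.2 gives a sequential form of the Gram–Schmidt walk's balance guarantee. A compactly supported $\nu$ does better for quotas.

**Corollary 3.1.**

*(a) For every $\sigma\ge1$ there is a fair stationary rule such that $S(n)$ is $C\sigma$-subgaussian for all $n$, and*
$$\mathcal K\le\frac{\operatorname{tr}\Sigma}{8\sigma^2}+Ce^{-c\sigma^2}.$$

*(b) Let $E_1,\dots,E_m\subset[d]$ be strata, with each unit in at most $F$ of them, and let $N_j(n)$ count the first $n$ draws that fall in $E_j$. For $0<\kappa\le1$ there is a fair stationary rule with $\mathcal K\le\kappa$ such that, for all $n$,*
$$\mathbb E\max_j|N_j(n)-np(E_j)|\le C\sqrt F\Big(\kappa^{-1/2}+\sqrt{\log(2m)\log(2/\kappa)}\Big).$$

In (b), the leading term does not depend on the number of strata.

McNulty and Raban propose to draw $i$ with probability proportional to $\exp(-\sum_j\beta_jv_{ij}S_j(n))$. No fixed choice of the parameters gives this rule a guarantee like (a).

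**Proposition 3.2.** *Fix $\beta_1,\beta_2>0$ and $0<\epsilon\le\frac12$. Take four equally weighted units with covariates $(\epsilon,\frac12)$, $(\epsilon,-\frac12)$, $(-\epsilon,0)$, $(-\epsilon,0)$. In the Euclidean norm, the exponential rule has $\mathcal L\ge c(\beta_1,\beta_2)/\epsilon$.*

### 3.2 Quadratic imbalance

For quadratic norms the frontier is an uncertainty principle, with Gaussian extremizers.

**Proposition 3.3.** *Let $r=2$ and $\|x\|^2=\langle x,\Omega x\rangle$, with $\Omega$ and $\Sigma$ positive definite. Then*
$$\Lambda=8^{-1/2}\operatorname{tr}\big[(\Sigma^{1/2}\Omega\Sigma^{1/2})^{1/2}\big].$$
*In particular, for the Mahalanobis norm $\Omega=\Sigma^{-1}$,*
$$L(\kappa)=\frac m{\sqrt{8\kappa}}+O\Big(\max_i\|v_i\|\sqrt{m\log(2+1/\kappa)}\Big).$$

The $p$-average of $\|v_i\|^2$ is $m$. If no unit exceeds this by more than a constant factor, the relative error is $O(\sqrt{\kappa\log(2+1/\kappa)})$ in every dimension.

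For the counts, $v_i=e_i-p$ and $m=d-1$, and the Mahalanobis norm is Pearson's: $\|S\|^2=\sum_iS_i^2/p_i$. The self-balancing sampler with bias $\beta_i=h/p_i$, started at $p$, draws $i$ with probability proportional to $p_ie^{-\beta_iS_i(n)}$.

**Proposition 3.4.** *Fix $p$. As $h\downarrow0$, the self-balancing sampler satisfies*
$$\mathcal K\sim\frac{h(d-1)}4,\qquad\mathcal L^2\sim\frac{d-1}{2h}$$
*in Pearson's norm with $r=2$. Hence $\mathcal L/L(\mathcal K)\to1$.*

Thus its one-step optimality extends, in the weak-bias limit, to long-run optimality among all rules.

### 3.3 Total variation

Keep $v_i=e_i-p$, and take $r=1$ and $\|x\|=\frac12\sum_i|x_i|$. Then $\|S(n)\|/n$ is the total variation distance between the empirical law and $p$. So $L(\kappa)$ is the best constant in the rate $1/n$. Let $-\lambda=-1.0187\ldots$ be the largest zero of the derivative of the Airy function.

**Proposition 3.5.** *With $\Theta:=\sum_ip_i^{1/3}$,*
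$$L(\kappa)=\frac{\sqrt{\lambda^3/54}\;\Theta^{3/2}+O(\Theta)}{\sqrt\kappa}+O\Big(d\sqrt{\log(2+1/\kappa)}\Big).$$

The diffusion limit of the self-balancing sampler has a Gaussian stationary law with covariance proportional to $\Sigma$. Inserting that law in the definition of $\Lambda$ gives
$$\sqrt{\frac{d-1}{16\pi}}\sum_i\sqrt{p_i(1-p_i)}.$$
For a uniform target and large $d$, this is about $0.1410\,d$, against the optimal $0.1399\,d$. For a target that is almost uniform on $k\ge2$ outcomes and negligible on the rest, it is too large by a factor of order $\sqrt{d/k}$.

## 4. Concluding Remarks

The imbalance of an optimal sampler has two parts. The first is the price of unpredictability, and equals that of a Brownian motion with the same covariance. The second is the price of drawing whole units, and has the size familiar from vector balancing, up to $\sqrt{\log(2+1/\kappa)}$. The two parts add.

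Several questions remain. We do not know whether the logarithmic factor in Theorem 2.3 can be removed. Our stationary rounding is obtained by compactness, so we claim no bound on running time, and the time after which the bound of Theorem 2.3 holds depends on the instance. Finally, entropy controls an observer's guessing accuracy but does not determine it. The frontier for that criterion is a different problem, which we have not solved.

## A. Proof Appendix

We use two published theorems.

- **Prefix balancing** (Kulkarni, Reis and Rothvoss, 2024, Theorem 1). For vectors $u_1,\dots,u_N$ with $|u_j|\le1$, there are random signs $\epsilon_j$ such that every sum $\sum_{j\le n}\epsilon_ju_j$ is $10$-subgaussian. After multiplication by one independent fair sign, each $\epsilon_j$ has mean zero.
- **Talagrand's comparison inequality** (Vershynin, 2018, Section 8.6). If $W$ is $\sigma$-subgaussian, then $(\mathbb E\|W\|^2)^{1/2}\le C\sigma w$ for every norm.

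We also use the entropy inequality $\mathbb E_Pf\le\operatorname{KL}(P\|P')+\log\mathbb E_{P'}e^f$.

### A.1 Section 2.2 Proofs: The Cost of Balance

Fix $\nu$, and put $\rho_s:=\nu*\gamma_s$ and $I_s:=I(\rho_s)$. For $|v|\le1$, write $\partial=\partial_v$ and
$$A_l:=\frac{\partial^l\rho_s}{\rho_s},\qquad A:=A_1,\qquad Q_s(v):=\mathbb E(\partial A)^2,\qquad Q_s:=\sum_ip_iQ_s(v_i).$$
Expectations and norms of these ratios are taken under $\rho_s$.

Any derivative of $\rho_s$, divided by $\rho_s$, is a conditional expectation of a polynomial in a Gaussian vector. Its moments are therefore bounded, locally uniformly in $s>0$. This justifies all integrations by parts and differentiations under the integral below.

The first lemma collects standard heat-flow computations, which go back to McKean (1966). Its role is that $Q_s$ bounds the errors caused by discrete steps, while smoothing lowers $I_s$ at rate at least $Q_s$.

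**Lemma A.1.** *We have $\mathbb EA^2\le1/s$ and*
$$\mathbb EA^4\le9Q_s(v),\qquad\mathbb EA_2^2\le4Q_s(v),\qquad\int(\partial^2\sqrt{\rho_s})^2\le\tfrac14Q_s(v),\qquad\frac{dI_s}{ds}\le-Q_s.$$

*Proof.* The first bound is Jensen's inequality for the conditional expectation. Integration by parts gives $\mathbb EA^4=-3\mathbb E[A^2\partial A]$, so $\mathbb EA^4\le9Q_s(v)$ by Cauchy–Schwarz. Since $A_2=\partial A+A^2$ and $\partial^2\sqrt{\rho_s}=\sqrt{\rho_s}\,(\frac12\partial A+\frac14A^2)$, the same identity gives
$$\mathbb EA_2^2=Q_s(v)+\tfrac13\mathbb EA^4,\qquad\int(\partial^2\sqrt{\rho_s})^2=\tfrac14Q_s(v)-\tfrac1{48}\mathbb EA^4.$$
Both $\rho_s$ and $\partial\rho_s$ solve the heat equation, so
$$\Big(\frac d{ds}-\frac12\Delta\Big)(\rho_sA^2)=-\rho_s|\nabla A|^2\le-\rho_s(\partial A)^2.$$
Integrate over $\mathbb R^m$ and average over $v=v_i$. ∎

#### Proof of Theorem 2.1 (Lower Bound)

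Assume that $\mathcal K<\infty$. Let $U$ be uniform on $\{0,\dots,n-1\}$ and independent of the rule. By convexity, data processing and the chain rule,
$$\operatorname{KL}\big(\operatorname{Law}(S(U),X_{U+1})\,\|\,\operatorname{Law}(S(U))\otimes p\big)\le\tfrac1n\operatorname{KL}\big(\operatorname{Law}(X_1,\dots,X_n)\,\|\,p^{\otimes n}\big).$$
The laws of $S(U)$ and $S(U+1)$ differ by at most $1/n$ in total variation. Pass to a joint weak limit along the subsequence defining $\nu$, and add an independent $\gamma_s$ vector to the first coordinate. By lower semicontinuity and data processing, we obtain a pair $(Y,X)$ with
$$Y\sim\rho_s,\qquad Y+v_X\sim\rho_s,\qquad\operatorname{KL}(\operatorname{Law}(Y,X)\,\|\,\rho_s\otimes p)\le\mathcal K.$$

Following Donsker and Varadhan, put $\psi=\sqrt{\rho_s}$ and, for $\delta>0$, apply the entropy inequality to
$$f(y,i)=\log\frac{\psi(y+v_i)\vee\delta}{\psi(y)\vee\delta}.$$
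This function is bounded, and $\mathbb Ef(Y,X)=0$. Also $\psi^2e^{f}\le\psi\,\psi(\cdot+v_i)+\psi^2$. Letting $\delta\downarrow0$ by dominated convergence gives
$$\mathcal K\ge-\log\sum_ip_i\int\psi\,\psi(\cdot+v_i)\ge\sum_ip_i\Big(1-\int\psi\,\psi(\cdot+v_i)\Big).$$
By Plancherel's theorem and $1-\cos x\ge x^2/2-x^4/24$,
$$1-\int\psi\,\psi(\cdot+v)\ge\frac12\int(\partial\psi)^2-\frac1{24}\int(\partial^2\psi)^2.$$
Lemma A.1 now yields, for all $s>0$,
$$\mathcal K\ge\frac{I_s}8-\frac{Q_s}{96}\ge\frac{I_s}8+\frac1{96}\frac{dI_s}{ds}.$$
Hence $e^{12s}(I_s-8\mathcal K)$ is nonincreasing. The theorem follows because $I_1\le1$. ∎

#### Proof of Theorem 2.2 (Optimal Sampler)

We construct a move on the line, assemble the moves into a stationary chain of proposals, bound their entropy, and then round.

**The move on the line.** Let $\varphi$ be the standard normal density, and define the Hermite polynomials by $\varphi^{(l)}=(-1)^l\mathrm{He}_l\,\varphi$. Let $b_l=B_{2l}/(2l)!$, where $B_{2l}$ is a Bernoulli number. Then
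$$b_1=\tfrac1{12},\qquad|b_l|=2\zeta(2l)(2\pi)^{-2l}\le\tfrac{\pi^2}3(2\pi)^{-2l}.$$
For an integer $k\ge1$ and $0<a\le(2k)^{-1/2}$, set
$$\varepsilon(u):=|b_k|\,a^{2k}|\mathrm{He}_{2k}(u)|+(au)^{2k}\mathbf 1\{a|u|>1\},$$
$$g(u):=1-\frac{au}2+\sum_{l=1}^kb_la^{2l}\mathrm{He}_{2l}(u)+\varepsilon(u).$$

**Lemma A.2.** *We have $g>0$ and $g(-u)-g(u)=au$. In $L^2(\varphi)$, $\|g\|_2\le C$ and $\|\varepsilon\|_2\le Ce^{-ck}$. There is a function $t:\mathbb R\to[0,1]$ such that $u\mapsto u+a\,t(u)$ pushes $g(u)\varphi(u)\,du$ forward to $g(-u)\varphi(u)\,du$, and $\int tg\varphi=1$.*

*Proof.* Put $y=\max(1,a|u|)$. From $\mathrm{He}_n(u)=\int(u+\mathrm iz)^n\varphi(z)\,dz$ we get $|\mathrm{He}_n(u)|\le(|u|+\sqrt n)^n$. Thus $a^{2l}|\mathrm{He}_{2l}(u)|\le(2y)^{2l}$ for $l\le k$, and
$$\frac{a|u|}2+\sum_{l=1}^k|b_l|\,a^{2l}|\mathrm{He}_{2l}(u)|\le\Big(\frac12+\frac{\pi^2}{3(\pi^2-1)}\Big)y^{2k}\le0.9\,y^{2k}.$$
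So $g\ge0.1$ when $y=1$, and $g\ge1$ otherwise. The only odd term of $g$ is $-au/2$.

Next, $\|a^{2l}\mathrm{He}_{2l}\|_2=a^{2l}\sqrt{(2l)!}\le1$ for $l\le k$. The first term of $\varepsilon$ therefore has norm at most $|b_k|$. For the second term, $x\le e^{3x/8}$ gives $(au)^{4k}\le e^{3u^2/8}$. When $a|u|>1$ we have $u^2>2k$, so this is at most $e^{-k/8}e^{7u^2/16}$, which is integrable against $\varphi$. Both norm bounds follow.

For smooth $f$, the Euler–Maclaurin formula can be written as
$$f(1)=\int_0^1\Big[f+\tfrac12f'+\sum_{l=1}^kb_lf^{(2l)}-\frac{B_{2k}(x)}{(2k)!}f^{(2k)}\Big]dx,$$
and the Bernoulli polynomial satisfies $|B_{2k}(x)|\le|B_{2k}|$ on $[0,1]$. Taking $f(x)=\varphi(u-a+ax)$ gives
$$a\varphi(u)\le\int_{u-a}^ug\varphi. \tag{A.1}$$

Let $F_\pm(u)=\int_{-\infty}^ug(\pm z)\varphi(z)\,dz$. These functions are continuous and strictly increasing, with the same range. Since $F_-=F_+-a\varphi$, inequality (A.1) gives
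$$F_-(u)\le F_+(u)\le F_-(u+a).$$
The monotone transport map $F_-^{-1}\circ F_+$ thus has the form $u+a\,t(u)$ with $0\le t\le1$. Comparing first moments,
$$a\int tg\varphi=\int u\,\big(g(-u)-g(u)\big)\varphi(u)\,du=a.\qquad∎$$

**The proposals.** Let $k=\lfloor s\rfloor$, and let $\tau\in[2s,3s]$ be chosen below. Apply Lemma A.2 with $a=|v_i|/\sqrt\tau$. For $x\in\mathbb R^m$, let $g_i(x)$, $t_i(x)$ and $\varepsilon_i(x)$ be the values of $g$, $t$ and $\varepsilon$ at $u=\langle x,v_i\rangle/(|v_i|\sqrt\tau)$. If $v_i=0$, put $g_i=t_i=1$ and $\varepsilon_i=0$.

The map $x\mapsto x+t_i(x)v_i$ pushes $g_i(x)\gamma_\tau(dx)$ forward to $g_i(-x)\gamma_\tau(dx)$. Centering gives
$$\sum_ip_i\big(g_i(-x)-g_i(x)\big)=\frac1\tau\sum_ip_i\langle x,v_i\rangle=0. \tag{A.2}$$
Define the probability density
$$q:=\frac1M\sum_ip_ig_i\gamma_\tau,\qquad M:=1+\sum_ip_i\int\varepsilon_i\gamma_\tau\in[1,1+Ce^{-cs}].$$
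By Cauchy–Schwarz and $\|g\|_2\le C$, we have $\int e^{\langle x,\theta\rangle^2/(8\tau)}q(x)\,dx\le C$ for unit $\theta$. Hence $q$ is $C\sqrt s$-subgaussian.

Given the state $Y_{n-1}$, the chain does the following.

1. Draw $(Z_n,W_n)$ from $\nu\otimes q$ conditioned on $Z_n+W_n=Y_{n-1}$.
2. Propose $\xi_n=i$ with probability proportional to $p_ig_i(W_n)$.
3. Put $\theta_n=t_{\xi_n}(W_n)$ and $Y_n=Y_{n-1}+\theta_nv_{\xi_n}$.

Suppose that $Y_{n-1}\sim\nu*q$. Then $Z_n\sim\nu$ is independent of $(W_n,\xi_n)$, which has density $p_ig_i\gamma_\tau/M$. By (A.2), $W_n+\theta_nv_{\xi_n}$ again has density $q$, so $Y_n\sim\nu*q$. We run the chain in stationarity for $n\in\mathbb Z$ and call the whole trajectory $\omega$. Lemma A.2 gives, for Borel sets $E$,
$$\mathbb E\big[\theta_n\mathbf 1\{\xi_n=i,\ Z_n\in E\}\big]=p_i\,\nu(E)/M. \tag{A.3}$$

Put $D:=\operatorname{KL}(\operatorname{Law}(Y_0,\xi_1)\,\|\,\rho_\tau\otimes p)$. Given $Y_{n-1}$, the proposal $\xi_n$ is independent of the earlier proposals. The chain rule and convexity therefore give
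$$\operatorname{KL}\big(\operatorname{Law}(\xi_1,\dots,\xi_N)\,\|\,p^{\otimes N}\big)\le N\,\mathbb E\operatorname{KL}\big(\operatorname{Law}(\xi_1\mid Y_0)\,\|\,p\big)\le ND. \tag{A.4}$$

**Lemma A.3.** *For some $\tau\in[2s,3s]$, we have $D\le\frac18I_s+Ce^{-cs}$.*

*Proof.* Write $\nu*(g_i\gamma_\tau)=(1+f_i)\rho_\tau$ and $\Phi(x)=(1+x)\log(1+x)-x$. Then
$$D=\frac1M\sum_ip_i\,\mathbb E\Phi(f_i)+1-\frac1M-\log M\le\sum_ip_i\,\mathbb E\Phi(f_i),$$
with expectations under $\rho_\tau$.

Fix $v=v_i$, and form the ratios $A_l$ from $\rho_\tau$. Since $\partial^l\gamma_\tau=(-a)^l\mathrm{He}_l(u)\gamma_\tau$,
$$f_i=\frac A2+B,\qquad B:=\sum_{l=1}^kb_lA_{2l}+\tilde\varepsilon,\qquad\tilde\varepsilon:=\frac{\nu*(\varepsilon_i\gamma_\tau)}{\rho_\tau}.$$
Jensen's inequality gives $\|\tilde\varepsilon\|_2\le Ce^{-cs}$.

For $2\le l\le2k$, write $\partial^l\rho_\tau=(\partial^2\rho_{\tau-s})*(\partial^{l-2}\gamma_s)$. This expresses $A_l$ as a conditional expectation of a product of two independent factors. By Lemma A.1, the first has $L^2$ norm at most $2Q_{\tau-s}(v)^{1/2}$. The second has squared norm at most $(l-2)!/s^{l-2}\le2^{l-2}$. Hence
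$$\|A_l\|_2\le2^{l/2}Q_{\tau-s}(v)^{1/2},\qquad\mathbb EB^2\le CQ_{\tau-s}(v)+Ce^{-cs}. \tag{A.5}$$
The second bound uses $\sum_l2^l|b_l|<\infty$.

Integration by parts gives $\mathbb E[AA_{2l}]=-\mathbb E[(\partial A)A_{2l-1}]$. For $l=1$ this equals $\frac12\mathbb EA^3$. For $l\ge2$ we bound it by Cauchy–Schwarz and (A.5). Since $\|A\|_2\le1$, we obtain
$$\mathbb E[AB]\le\tfrac1{24}\mathbb EA^3+C\big(Q_\tau(v)+Q_{\tau-s}(v)\big)+Ce^{-cs}. \tag{A.6}$$

For real $x,y$ with $x+y\ge-1$,
$$\Phi(x+y)\le\frac{x^2}2-\frac{x^3}6+xy+C(x^4+y^2).$$
When $|x|,|y|\le\frac14$, this is Taylor's theorem. Otherwise $x^4+y^2\ge4^{-4}$, and it follows from $\Phi(z)\le z^2$, because each of $x^2$, $|x|^3$, $|xy|$ and $y^2$ is at most $1+x^4+y^2$.

Apply this with $x=A/2$ and $y=B$. The cubic term $-\frac1{48}\mathbb EA^3$ cancels the one coming from (A.6). Using (A.5) and $\mathbb EA^4\le9Q_\tau(v)$, and averaging over $i$, we find an absolute $C_1>0$ such that
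$$D\le\tfrac18I_\tau+C_1(Q_\tau+Q_{\tau-s})+Ce^{-cs}.$$

It remains to choose $\tau$. On $[2s,3s]$, put $\Psi(\tau)=2I_s-I_\tau-I_{\tau-s}$. Lemma A.1 gives
$$0\le\Psi(\tau)\le2(I_s-I_\tau)\le2,\qquad\Psi'(\tau)\ge Q_\tau+Q_{\tau-s}.$$
With $c_1=1/(16C_1)$, it follows that
$$D\le\tfrac18I_s+C_1\big(\Psi'(\tau)-c_1\Psi(\tau)\big)+Ce^{-cs}.$$
Finally,
$$\int_{2s}^{3s}e^{-c_1(\tau-2s)}(\Psi'-c_1\Psi)\,d\tau=e^{-c_1s}\Psi(3s)-\Psi(2s)\le2e^{-c_1s}.$$
The weight has integral at least $(1-e^{-c_1})/c_1$. So $\Psi'-c_1\Psi\le Ce^{-c_1s}$ at some $\tau$. ∎

**The rounding.** We now replace each fractional step $\theta_n$ by a decision to keep or discard the proposal.

**Lemma A.4.** *There are $\chi_n\in\{0,1\}$ and $R_n\in\mathbb R^m$, jointly stationary with $\omega$, such that $R_n$ is $11$-subgaussian and*
$$\mathbb E[\chi_n\mid\omega]=\theta_n,\qquad R_n-R_{n-1}=(\chi_n-\theta_n)v_{\xi_n}.$$

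*Proof.* Condition on $\omega$ and consider $1\le n\le N$. We round one binary digit at a time, as in Lovász, Spencer and Vesztergombi (1986). Choose $J$ with $2^J\ge2N$, and round each $\theta_n$ without bias to a neighboring multiple of $2^{-J}$. This changes every prefix sum by at most $\frac12$ in length, an error that is $1$-subgaussian.

For $j=J,\dots,1$, take the weights that are currently odd multiples of $2^{-j}$, and add $2^{-j}\epsilon_n$ to them. Here $\epsilon_n$ are mean-zero prefix-balancing signs for the corresponding vectors $v_{\xi_n}$. The weights stay in $[0,1]$, keep their means, and end as $\chi_n\in\{0,1\}$. Each prefix error $R_n$ is subgaussian with constant $1+10\sum_j2^{-j}\le11$.

Set $\chi_n=0$ and $R_n=0$ outside $[1,N]$, and shift the origin to an independent uniform point of $[1,N]$. The resulting laws are tight in the product topology, and their $\omega$-marginal is fixed. Any weak limit as $N\to\infty$ is stationary and satisfies the recursion for $R_n$. The subgaussian bound passes to the limit by Fatou's lemma. The identity $\mathbb E[(\chi_0-\theta_0)f(\omega)]=0$ passes to the limit for bounded continuous $f$, which identifies the conditional mean. ∎

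**The sampler.** By (A.3), $\mathbb P(\chi_1=1)=1/M$. Let $\mathbb P^0=\mathbb P(\cdot\mid\chi_1=1)$. By Poincaré recurrence, the times with $\chi_n=1$ form a doubly infinite sequence $\dots<T_0<T_1=1<T_2<\cdots$ under $\mathbb P^0$, and the shift from one such time to the next preserves $\mathbb P^0$. Hence
$$X_n:=\xi_{T_n},\qquad H_n:=Y_{T_n}+R_{T_n}$$
is stationary under $\mathbb P^0$.

The process $Y_n+R_n$ has increments $\chi_nv_{\xi_n}$. Therefore $H_n-H_{n-1}=v_{X_n}$ and
$$H_0=Y_0+R_0=Z_1+(W_1+R_0).$$
By (A.3), $X_1\sim p$ and $Z_1\sim\nu$ under $\mathbb P^0$. Since $\mathbb P^0\le M\mathbb P$ and $M\le C$, the vector $W_1+R_0$ is $C\sqrt s$-subgaussian under $\mathbb P^0$. This proves assertions 1 and 2.

For assertion 3, put $\eta=1-1/M\le Ce^{-cs}$. Let $\mathbb P'$ make all the $\xi_n$ and $\chi_n$ independent, with $\xi_n\sim p$ and $\mathbb P'(\chi_n=0)=\eta$. The conditional probability of $(\chi_n)_{n\le N}$ given $(\xi_n)_{n\le N}$ is at most one. So (A.4) gives
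$$\operatorname{KL}\big(\operatorname{Law}((\xi_n,\chi_n)_{n=1}^N)\,\|\,\mathbb P'\big)\le N\big(D+h_2(\eta)\big),$$
where $h_2(\eta)\le C\sqrt\eta$ is the binary entropy.

Fix $\ell\ge0$. Let $\pi$ be the conditional law of $X_{\ell+1}$ given $X_1,\dots,X_\ell$ under $\mathbb P^0$, with $\pi=p$ on words of probability zero. Put $\mathcal K_\ell=\mathbb E^0\operatorname{KL}(\pi\|p)$. When $\chi_n=1$, define
$$G_n:=\log\frac{\pi(\xi_n\mid\text{the last }\ell\text{ kept proposals before }n)}{p_{\xi_n}},$$
and otherwise put $G_n=0$. Then $\mathbb EG_n=\mathcal K_\ell/M$.

Let $\widetilde G$ be the sum $G_1+\dots+G_N$ without the terms of its first $\ell$ kept proposals. It is a function of $(\xi_n,\chi_n)_{n=1}^N$, and $\mathbb E'e^{\widetilde G}=1$. Each omitted term is at most $\max_i\log(1/p_i)$. The entropy inequality gives
$$\frac{N\mathcal K_\ell}M\le N\big(D+h_2(\eta)\big)+\ell\max_i\log(1/p_i).$$
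Let $N\to\infty$. By Lemma A.3 and $I_s\le1$,
$$\mathcal K_\ell\le M\big(D+h_2(\eta)\big)\le\tfrac18I_s+Ce^{-cs}$$
for every $\ell$. The chain rule gives the same bound for $\mathcal K$. ∎

### A.2 Section 2.3 Proofs: The Frontier

#### Proof of Theorem 2.3 (Frontier)

Testing $\Lambda$ on $\gamma_1$ gives $\Lambda\le Cw$. The case $\kappa>1$ therefore follows from the case $\kappa=1$, and we assume $\kappa\le1$. Choose $1\le s\le C\log(2/\kappa)$ so that the error terms in Theorems 2.1 and 2.2 are at most $\kappa^2/2$.

*Lower bound.* A rule with $\mathcal K\le\kappa$ and $\mathcal L<\infty$ has a profile $\nu$ by tightness, and $\int\|x\|^rd\nu\le\mathcal L^r$. Test $\Lambda$ on $\nu*\gamma_s$. Theorem 2.1 and Minkowski's inequality give
$$\Lambda\le\sqrt{\kappa+\kappa^2}\,\big(\mathcal L+Cw\sqrt s\big).$$
Since $(\kappa+\kappa^2)^{-1/2}\ge\kappa^{-1/2}-1$, we get $\mathcal L\ge\Lambda/\sqrt\kappa-Cw\sqrt s$.

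*Upper bound.* By convexity of $I$, the infimum defining $\Lambda$ may be restricted to even densities. Dilate a near-minimizer to obtain an even density $\nu$ with
$$\tfrac18I(\nu)=\kappa-\tfrac12\kappa^2,\qquad\Big(\int\|x\|^rd\nu\Big)^{1/r}\le\frac\Lambda{\sqrt\kappa}+Cw.$$
Theorem 2.2 and Talagrand's inequality give a fair stationary rule with $\mathcal K\le\kappa$ and
$$(\mathbb E\|H_n\|^r)^{1/r}\le\frac\Lambda{\sqrt\kappa}+Cw\sqrt s,\qquad\|\mathbb EH_0\|\le Cw\sqrt s.$$

It remains to cancel the offset $H_0$, which we do with an initial block of draws. Let $\widehat H$ be the conditional expectation of $H_0-\mathbb EH_0$ on a finite partition, fine enough that
$$\mathbb E\|H_0-\mathbb EH_0-\widehat H\|^r\le w^r.$$
For a large fixed integer $n_0$,
$$\pi_i:=p_i\Big(1+\frac{\langle v_i,\Sigma^{-1}\widehat H\rangle}{n_0}\Big)$$
is a probability vector with full support. It satisfies $\mathbb E\pi=p$ and $\bar v:=\sum_i\pi_iv_i=\widehat H/n_0$.

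Given $\widehat H$, draw $n_0$ units by Theorem 2.2, applied with target $\pi$, covariates $(v_i-\bar v)/2$, the law $\delta_0$ and smoothing parameter $1$. Each of these draws has unconditional law $p$. Their covariate sum is $\widehat H+W'$, where $W'$ is $C$-subgaussian. Follow them with the stationary sequence $X_1,X_2,\dots$.

The combined rule is fair. The initial block adds at most $n_0\max_i\log(1/p_i)$ to the relative entropy, so $\mathcal K\le\kappa$ still holds. For every $n\ge0$,
$$S(n_0+n)=H_n-\mathbb EH_0+W'-\big(H_0-\mathbb EH_0-\widehat H\big).$$
Minkowski's inequality completes the proof. ∎

### A.3 Section 3 Proofs: Consequences

#### Proof of Corollary 3.1 (Covariate Balance)

For (a), take $\nu=\delta_0$ and $s=\sigma^2$ in Theorem 2.2, and note that $I(\gamma_s)=\operatorname{tr}\Sigma/s$.

For (b), let $v_i$ be the centered vector of stratum indicators of unit $i$, divided by $2\sqrt F$. As in Smirnov and Vershynin (2026), use the density
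$$\nu(x)=\prod_jb^{-1}\cos^2\frac{\pi x_j}{2b}\quad\text{on }[-b,b]^m.$$
It has $I(\nu)=\pi^2\operatorname{tr}\Sigma/b^2$. With $b=\pi/(2\sqrt\kappa)$ and $s=C\log(2/\kappa)$, Theorem 2.2 gives $\mathcal K\le\kappa$. Moreover,
$$\mathbb E\|S(n)\|_\infty\le2\mathbb E\|H_0\|_\infty\le2b+C\sqrt{s\log(2m)}.\qquad∎$$

#### Proof of Proposition 3.2 (The Exponential Covariate Rule)

It suffices to take $r=1$ and $\mathcal L<\infty$. Let $N(n)$ count the draws of the first two units, so that $S_1(n)=\epsilon(2N(n)-n)$. Given the past, the increment of $S_1/\epsilon$ has mean
$$\tanh\Big(\tfrac12\log\cosh\frac{\beta_2S_2(n)}2-\beta_1\epsilon S_1(n)\Big).$$
If $N(n)$ is odd, then $|S_2(n)|\ge\frac12$. Put $\delta=\tanh(\frac12\log\cosh(\beta_2/4))>0$. Since $\tanh$ is increasing and $1$-Lipschitz, the mean is at least
$$\delta\,\mathbf 1\{N(n)\text{ is odd}\}-\beta_1\epsilon|S_1(n)|.$$
At least $(N(n)-1)/2$ of the times $j<n$ have $N(j)$ odd. Summing over $j<n$ gives
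$$\beta_1\epsilon\sum_{j<n}\mathbb E|S_1(j)|\ge\frac\delta2\big(\mathbb EN(n)-1\big)-\frac{\mathbb ES_1(n)}\epsilon.$$
Because $\mathcal L<\infty$, $\mathbb E|S_1(n)|$ is bounded along a subsequence, and there $\mathbb EN(n)/n\to\frac12$. Dividing by $n$ gives $\mathcal L\ge\delta/(4\beta_1\epsilon)$. ∎

#### Proof of Proposition 3.3 (Quadratic Imbalance)

Substitute $x=\Sigma^{1/2}y$ and put $\Gamma=(\Sigma^{1/2}\Omega\Sigma^{1/2})^{1/2}$. Then $\|x\|=|\Gamma y|$ and $I(\rho)=\int|\nabla\rho|^2/\rho$. Integration by parts and Cauchy–Schwarz give
$$\operatorname{tr}\Gamma=-\int\langle\Gamma y,\nabla\rho\rangle\le\Big(\int|\Gamma y|^2\rho\Big)^{1/2}I(\rho)^{1/2},$$
with equality for $N(0,\Gamma^{-1})$. For the Mahalanobis norm, apply Theorem 2.3 with the Euclidean structure $|x|=\|x\|/\max_i\|v_i\|$, for which $w\le\sqrt m\max_i\|v_i\|$. ∎

#### Proof of Proposition 3.4 (Optimality of Self-Balancing)

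Here constants may depend on $p$, and $h$ is small. Put $z_i=\beta_iS_i$, $V=h\|S\|^2$ and $U=\sqrt{1+V}$. Then $\sum_ip_iz_i=0$ and $\sum_ip_iz_i^2=hV$. Drawing $i$ changes $V$ by $2z_i+\beta_i(1-p_i)$.

In the proof of their average-case convergence theorem, McNulty and Raban show that the increments of $U$ are at most $C\sqrt h$ in size. They also show that its conditional drift is at most $Ch$ always, and at most $-ch$ when $U\ge C$. For a small fixed $\delta>0$, a second-order expansion therefore gives
$$\mathbb Ee^{\delta U(n+1)}\le(1-ch)\,\mathbb Ee^{\delta U(n)}+Ch.$$
So every moment of $V(n)$ is bounded, uniformly in $n$ and $h$.

The next draw has law $\pi_i\propto p_ie^{-z_i}$. The derivatives of $z\mapsto\log\sum_ip_ie^{-z_i}$ are bounded, so Taylor's theorem gives
$$\pi_i=p_i(1-z_i)+O(|z|^2),\qquad\operatorname{KL}(\pi\|p)=\tfrac12hV+O(|z|^3).$$
Since $|z|^2\le ChV$, we obtain, uniformly in $n$,
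$$\mathbb EV(n+1)-\mathbb EV(n)=-2h\,\mathbb EV(n)+h(d-1)+O(h^{3/2}).$$
The left side averages to zero, so the long-run averages of $\mathbb EV(n)$ are $(d-1)/2+O(\sqrt h)$. This gives both asymptotics. Their product is $(d-1)^2/8=\Lambda^2$, and Theorem 2.3 finishes the proof. ∎

#### Proof of Proposition 3.5 (Total Variation)

We work on the hyperplane $\sum_ix_i=0$, with the Euclidean norm divided by $\sqrt2$. Then $|v_i|\le1$ and $w\le d$. By Theorem 2.3, it remains to compute $\Lambda$.

For a density $f$ on $\mathbb R$, let $J(f)=\int f'^2/f$. The operator $-d^2/dy^2+|y|$ has lowest eigenvalue $\lambda$, with eigenfunction $\mathrm{Ai}(|y|-\lambda)$. Hence $J(f)/4+\int|y|f\ge\lambda$. Optimizing over dilations gives
$$\sqrt{J(f)}\int|y|f\ \ge\ \alpha:=4(\lambda/3)^{3/2},$$
with equality for $f\propto\mathrm{Ai}(|y|-\lambda)^2$. Note that $\alpha/(2\sqrt8)=\sqrt{\lambda^3/54}$.

We use data processing for Fisher information. If $\Pi$ is a surjective linear map, the information of $\Pi U$ in direction $\Pi e$ is at most that of $U$ in direction $e$.

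*Lower bound.* Let $Y\sim\rho$ and $\mu_i=\mathbb E|Y_i|$. The $i$th coordinate of $v_i$ is $1-p_i$, so data processing gives
$$I(\rho)\ge\alpha^2\sum_i\frac{p_i(1-p_i)^2}{\mu_i^2}.$$
By Hölder's inequality,
$$\sqrt{I(\rho)}\sum_i\mu_i\ge\alpha\Big(\sum_ip_i^{1/3}(1-p_i)^{2/3}\Big)^{3/2}\ge\alpha(\Theta-1)^{3/2}.$$

*Upper bound.* Let $U_1,\dots,U_d$ be independent, each with a dilate of the extremal density, scaled so that $\mathbb E|U_i|=p_i^{1/3}$. Put $Y=U-p\sum_jU_j$. This linear map sends $e_i$ to $v_i$, so the density $\rho$ of $Y$ satisfies
$$I(\rho)\le\alpha^2\sum_ip_i\cdot p_i^{-2/3}=\alpha^2\Theta.$$
Also,
$$\sum_i\mathbb E|Y_i|\le\Theta+\mathbb E\Big|\sum_jU_j\Big|\le\Theta+C\sqrt\Theta.$$
The two bounds give $\Lambda=\sqrt{\lambda^3/54}\,\Theta^{3/2}+O(\Theta)$. ∎
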